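\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mdframed,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\II}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\hloss}{\widehat{\ell}}
\newcommand{\hy}{\widehat{y}}

\title{The Exact Minimax Regret of Online Prediction with Abstention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider binary prediction with $N$ experts when the learner may abstain at a cost $c<\frac12$. Neu and Zhivotovskiy gave the horizon-independent regret bound $\frac{\log N}{2(1-2c)}$ for this problem. We determine the smallest possible horizon-independent bound for every $N$ and every $c$. It equals
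\[
\sum_{m\ge1}\bigl(1-(1-\rho^m)^N-\rho^m\bigr),\qquad \rho=\frac{c}{1-c},
\]
which is the expected maximum of $N$ independent geometric random variables minus their common mean. It is attained by a perturbed-leader rule that takes $O(N)$ operations per round. We also show how long the game must last for this value to be approached, prove that the value is the same for multiclass labels and for real-valued experts, and characterize all achievable vectors of regrets against countably many experts.
\end{abstract}

\section{Introduction}
In binary prediction with expert advice, a learner tries to guess a sequence of labels $y_1,\dots,y_T\in\{0,1\}$ one at a time. Before each guess it sees the recommendations $y_{t,1},\dots,y_{t,N}$ of $N\ge2$ experts. Expert $i$ loses $\ell_{t,i}=\II{y_{t,i}\ne y_t}$ in round $t$, and we write $L_{t,i}=\sum_{s\le t}\ell_{s,i}$. If $\hloss_t$ is the loss of the learner, its \emph{expected regret} is
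\[
R_T=\max_{i\in[N]}R_{T,i},\qquad\text{where}\quad R_{T,i}=\E\Bigl[\sum_{t=1}^T\bigl(\hloss_t-\ell_{t,i}\bigr)\Bigr]
\]
and the expectation is over the learner's random choices. No assumption is made on the labels or the advice. A learner that must always name a label can guarantee regret of order $\sqrt{T\log N}$, and no better when $T$ is large \citep{LW94,CBL06}.

\citet{NZ20} discovered that the dependence on $T$ disappears once the learner has the reject option of \citet{Chow70}. Their game, which is the subject of this paper, has a parameter $c\in(0,\frac12)$.

\begin{mdframed}[leftmargin=1.5cm,rightmargin=1.5cm,skipabove=8pt,skipbelow=8pt]
\begin{center}\textbf{Prediction with expert advice and abstention cost $c$}\end{center}
In round $t=1,2,\dots$:
\begin{enumerate}
\item The advice $y_{t,1},\dots,y_{t,N}\in\{0,1\}$ is announced.
\item The learner draws an action $\hy_t\in\{0,*,1\}$.
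\item The label $y_t\in\{0,1\}$, chosen without knowledge of this draw, is announced.
\item The learner pays $\hloss_t=c$ if $\hy_t=*$, and $\hloss_t=\II{\hy_t\neq y_t}$ otherwise.
\end{enumerate}
\end{mdframed}

The main result of \citet[Theorem~1 and Corollary~2]{NZ20}, obtained with exponential weights, is the bound\footnote{The proof of their Lemma~4 uses $(e^\eta-1)/\eta\le1+\eta/2$, which is reversed for $\eta>0$, so their argument supports only a somewhat smaller learning rate than the stated one. We compare with \eqref{eq:NZ} as stated and do not use it. Our Proposition~\ref{prop:horizon} shows that \eqref{eq:NZ} is indeed achievable.}
\begin{equation}\label{eq:NZ}
R_T\le\frac{\log N}{2(1-2c)}\wedge\sqrt{\frac{T\log N}{2}}.
\end{equation}
They complement it with a lower bound that matches up to a constant factor when $c\ge\frac14$ and $T\ge4\log N$. Later work has widened the scope of \eqref{eq:NZ}. In \citet{vdH20} the learning rate is tuned adaptively and the experts may be real-valued, and \citet{vdHZC22} prove an $O(\log N)$ bound that holds with high probability. To our knowledge, the optimal regret itself has not been determined.

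Exact solutions of expert games are rare. Without abstention, they are known for two experts \citep{Cover66,HLPR23} and for three experts with a geometric horizon \citep{GPS16}. The continuum limit of the latter game has been solved for four and five experts \citep{BEZ20,BEK26,CD26}. One game that has been solved for every $N$ is that of \citet{AWY08}, in which the best expert has a known loss budget. We show that the abstention game with an unbounded horizon can also be solved for every $N$.

Our algorithm belongs to the family of perturbed-leader methods \citep{Hannan57}. Memoryless perturbations were used by \citet{KV05}, and the expected perturbed maximum is a standard potential function \citep{ALST14}. To decide when to abstain, we borrow the critical bid from auction theory \citep{Vickrey61,Myerson81}. What is new is that, for one particular geometric law, these ingredients produce the exact value function of the game.

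\paragraph{Our contributions.}
Let $V_T(N,c)$ be the minimax regret over $T$ rounds: the infimum, over strategies that may know $T$, of the largest value of $R_T$ over all sequences of advice and labels. Let $\rho=c/(1-c)$, and let $G_1,\dots,G_N$ be independent with $\PP(G_i\ge m)=\rho^m$ for $m=0,1,2,\dots$. Our main result (Section~\ref{sec:main}) is that $\sup_TV_T(N,c)$ equals
\begin{equation}\label{eq:V}
V(N,c)=\E\max_{i\in[N]}G_i-\E G_1=\sum_{m\ge1}\bigl(1-(1-\rho^m)^N-\rho^m\bigr).
\end{equation}
This is strictly smaller than the first term of \eqref{eq:NZ} for all $N$ and $c$. Section~\ref{sec:horizon} gives a bound that is below both terms of \eqref{eq:NZ} for every $T$. Section~\ref{sec:lower} proves the lower bound and shows that, for fixed $c$, order $\log^2N$ rounds are necessary and sufficient to come within $O(1)$ of \eqref{eq:V}. Section~\ref{sec:ext} treats multiclass labels, real-valued experts, countably many experts and high-probability bounds.

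\paragraph{Notation.}
We write $\wedge$ and $\vee$ for minimum and maximum, $a_+=a\vee0$, $[N]=\{1,\dots,N\}$ and $H_N=\sum_{k=1}^N1/k$. Logarithms are natural, and a maximum over the empty set is $-\infty$. The indicator vector of $S\subseteq[N]$ is $\one_S$, and $\one=\one_{[N]}$. Throughout,
\[
\gamma=1-2c,\qquad\rho=\frac{c}{1-c},\qquad\lambda=\log\frac1\rho,\qquad\mu=\E G_1=\frac c\gamma.
\]
Note that $\gamma=(1-c)(1-\rho)=\frac{1-\rho}{1+\rho}$ and $\lambda=\log\frac{1+\gamma}{1-\gamma}>2\gamma$.

\section{Algorithm and main result}\label{sec:main}
The algorithm gives each expert a score $x_i$, equal to minus its cumulative loss, and perturbs it to $Z_i=x_i+G_i$. We make the following definitions for any $x\in\R^N$ and any nonempty $S\subseteq[N]$. The \emph{winner} of $S$ is the smallest index $w\in S$ that maximizes $Z_i$ over $S$. Let $g$ be the smallest nonnegative integer such that $w$ would still be the winner of $S$ if $G_w$ were replaced by $g$. The \emph{price} of $S$ and its \emph{best rival score} are
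\[
\pi_S=x_w+g\qquad\text{and}\qquad B_S=\max_{j\notin S}Z_j.
\]
For $x\in\Z^N$ the price has the explicit form
\begin{equation}\label{eq:price}
\pi_S=x_w\vee\max_{j\in S,\,j<w}(Z_j+1)\vee\max_{j\in S,\,j>w}Z_j.
\end{equation}
The learner groups the experts by their advice and follows a group only if its price exceeds its best rival score. Informally, a group must stay ahead after its winner has given up the part of its perturbation that it did not need.

\begin{algorithm}[h]
\textbf{Input:} abstention cost $c\in(0,\frac12)$.\\
\textbf{Initialization:} $x_1=0\in\Z^N$.\\
\textbf{In round $t=1,2,\dots$:}
\begin{enumerate}
\item Form the groups $S_{t,k}=\{i:y_{t,i}=k\}$, one for each label $k$.
\item Draw fresh independent $G_1,\dots,G_N$ with $\PP(G_i\ge m)=\rho^m$, and set $Z_i=x_{t,i}+G_i$.
\item If a nonempty group $S=S_{t,k}$ has $\pi_S>B_S$, predict $k$. If there is none, abstain.
\item Receive $y_t$ and set $x_{t+1,i}=x_{t,i}-\ell_{t,i}$.
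\end{enumerate}
\caption{Geometrically perturbed leader with abstention.}\label{alg:main}
\end{algorithm}

Since $\pi_S\le\max_{i\in S}Z_i$, at most one group passes the test in step~3. By \eqref{eq:price}, a round takes $N$ geometric samples and $O(N)$ further operations. Our main result is that this rule is exactly optimal.

\begin{theorem}\label{thm:main}
Let $N\ge2$ and $c\in(0,\frac12)$. For every $T$ and every sequence of advice and labels, Algorithm~\ref{alg:main} satisfies
\[
R_T\le V(N,c)=\sum_{m\ge1}\bigl(1-(1-\rho^m)^N-\rho^m\bigr).
\]
No smaller bound holds for all $T$, even for strategies that know $T$: we have $\lim_{T\to\infty}V_T(N,c)=V(N,c)$.
\end{theorem}

For example, $V(2,c)=\frac{c(1-c)}{1-2c}$. At $c=0.49$ this is $12.495$, whereas the first term of \eqref{eq:NZ} is about $17.33$. The next corollary gives the size of $V(N,c)$ in general.

\begin{corollary}\label{cor:main}
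For all $N\ge2$ and $c\in(0,\frac12)$,
\[
4c(1-c)\,\frac{H_N-1}{2(1-2c)}\le V(N,c)\le\frac{H_N-1}{2(1-2c)}
\qquad\text{and}\qquad
\left|V(N,c)-\frac{H_N-1}{\log\frac{1-c}{c}}\right|\le1.
\]
\end{corollary}

Thus, as $c\to\frac12$, the sharp numerator in \eqref{eq:NZ} is $H_N-1$, which is less than $\log N$. As $N\to\infty$, the sharp denominator is $\log\frac{1-c}{c}$, which exceeds $2(1-2c)$ by a factor that is unbounded as $c\to0$.

We now prove the upper bound in Theorem~\ref{thm:main}. The lower bound is proved in Section~\ref{sec:lower}, and the corollary in Appendix~\ref{app:proofs}. The analysis rests on the potential
\[
\Phi(x)=\E\max_{i\in[N]}(x_i+G_i)-\mu,\qquad x\in\R^N.
\]
We have $\Phi(0)=V(N,c)$, and the definition shows that
\begin{equation}\label{eq:basic}
\Phi\text{ is convex},\qquad\Phi(x+\one)=\Phi(x)+1,\qquad\Phi(x)\ge x_i\ \text{ for all }i.
\end{equation}
For $v\in[0,1]^N$ we define the \emph{drift}
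\[
D(x,v)=\Phi(x)-c\,\Phi(x+v)-(1-c)\,\Phi(x-v),
\]
and we abbreviate $D(x,S)=D(x,\one_S)$. The first lemma relates the drift to the prices.

\begin{lemma}\label{lem:drift}
For every $x\in\R^N$ and every nonempty $S\subseteq[N]$,
\begin{equation}\label{eq:drift}
D(x,S)=\gamma\,\E\bigl[(\pi_S-B_S)_+\wedge1\bigr].
\end{equation}
Consequently:
\begin{enumerate}
\item[(a)] $D(x,v)\ge0$ for all $v\in[0,1]^N$;
\item[(b)] $D(x,\{i\})=0$ if $x_i\le x_j$ for some $j\ne i$;
\item[(c)] $D(x,S)=\gamma\,\PP(\pi_S>B_S)$ if $x\in\Z^N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G$ have the law of $G_1$, and let $f:\Z\to\R$ grow at most linearly. We claim that
\begin{equation}\label{eq:stein}
\E\bigl[f(G)-cf(G+1)-(1-c)f(G-1)\bigr]=\gamma\bigl(f(0)-f(-1)\bigr).
\end{equation}
Expand the left side using $\PP(G=m)=(1-\rho)\rho^m$. For $m\ge1$, the coefficient of $f(m)$ is $(1-\rho)\rho^m(1-c/\rho-(1-c)\rho)=0$. The coefficient of $f(0)$ is $(1-\rho)(1-(1-c)\rho)=\gamma$, and that of $f(-1)$ is $-(1-c)(1-\rho)=-\gamma$. This proves \eqref{eq:stein}.

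For $i\in S$, let $g_i$ be the smallest nonnegative integer value of $G_i$ that makes $i$ the winner of $S$. It is a function of $(G_j)_{j\ne i}$, and $i$ is the winner exactly when $G_i\ge g_i$. Condition on $(G_j)_{j\neq i}$ and on the event $\{G_i\ge g_i\}$. Then $\pi_S=x_i+g_i$ and $B_S$ are fixed, and $G'=G_i-g_i$ has the law of $G$ by memorylessness. With $f(m)=(\pi_S+m)\vee B_S$, we have
\[
\max_{j\in[N]}\bigl(Z_j+\sigma\II{j\in S}\bigr)=f(G'+\sigma)\qquad\text{for }\sigma\in\{-1,0,1\},
\]
and $f(0)-f(-1)=(\pi_S-B_S)_+\wedge1$. Applying \eqref{eq:stein} conditionally, and then averaging over $(G_j)_{j\ne i}$ and the identity of the winner, gives \eqref{eq:drift}.

By \eqref{eq:drift} and $D(x,0)=0$, the concave function $D(x,\cdot)$ is nonnegative at every vertex of $[0,1]^N$. This gives (a). In the situation of (b), $\pi_{\{i\}}=x_i\le x_j\le B_{\{i\}}$. In the situation of (c), $\pi_S-B_S$ is an integer or $+\infty$.
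\end{proof}

The second lemma shows that a learner who predicts with probabilities $D/\gamma$ pays exactly the decrease of the potential, whichever label occurs.

\begin{lemma}\label{lem:balance}
Let $x\in\R^N$, and let $v^0,v^1\in[0,1]^N$ satisfy $v^0+v^1=\one$. Put $p_k=D(x,v^k)/\gamma$ and $\alpha=1-p_0-p_1$. Then $(p_0,p_1,\alpha)$ is a probability vector, and
\[
p_k+c\alpha=\Phi(x)-\Phi(x-v^k)\qquad\text{for }k\in\{0,1\}.
\]
\end{lemma}

\begin{proof}
Let $a_k=\Phi(x)-\Phi(x-v^k)$. By \eqref{eq:basic}, $\Phi(x+v^k)=1+\Phi(x-v^{1-k})=\Phi(x)+1-a_{1-k}$. Hence
\begin{equation}\label{eq:pk}
\gamma p_k=(1-c)a_k-c(1-a_{1-k}).
\end{equation}
Adding the two instances of \eqref{eq:pk} gives $\gamma(p_0+p_1)=a_0+a_1-2c$. Together with \eqref{eq:pk}, this yields
\begin{equation}\label{eq:alpha}
\gamma\alpha=1-a_0-a_1\qquad\text{and}\qquad p_k+c\alpha=a_k.
\end{equation}
Lemma~\ref{lem:drift}(a) shows that $p_k\ge0$. Finally, $1-a_0-a_1=\Phi(x+v^1)+\Phi(x-v^1)-2\Phi(x)\ge0$ by convexity, so $\alpha\ge0$.
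\end{proof}

We apply Lemma~\ref{lem:balance} with $x=x_t$ and $v^k=\one_{S_{t,k}}$. By Lemma~\ref{lem:drift}(c), Algorithm~\ref{alg:main} predicts $k$ with probability $p_k$. If $y_t=1-k$, then its expected loss is $p_k+c\alpha$ and $x_{t+1}=x_t-v^k$. So $\E[\hloss_t]=\Phi(x_t)-\Phi(x_{t+1})$. Summing over $t$ and using \eqref{eq:basic}, we obtain
\begin{equation}\label{eq:telescope}
\E\Bigl[\sum_{t=1}^T\hloss_t\Bigr]=\Phi(x_1)-\Phi(x_{T+1})\le\Phi(x_1)-x_{1,i}+L_{T,i}\qquad\text{for all }i.
\end{equation}
Since $x_1=0$, this is the upper bound in Theorem~\ref{thm:main}. The perturbations are redrawn in every round, so the one-round identity also holds conditionally on the past. The bound therefore remains valid when the environment reacts to the learner's earlier actions.

\section{Known time horizon}\label{sec:horizon}
If the game is short, the environment does not have time to force a regret of $V(N,c)$, and a learner who knows $T$ can exploit this. The following bound is proved in Appendix~\ref{app:proofs}. It uses the probabilities \eqref{eq:pk} with the exponential potential, in the manner of the Aggregating Algorithm of \citet{Vovk98}.

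\begin{proposition}\label{prop:horizon}
For all $N$, $T$ and $c\in(0,\frac12)$,
\[
V_T(N,c)\le U_T:=\frac{2\log N}{\lambda+\sqrt{\lambda^2+8(\log N)/T}}.
\]
\end{proposition}

We have $U_T<\frac{\log N}{\lambda}\wedge\sqrt{\frac{T\log N}{2}}$, so this improves \eqref{eq:NZ} at every horizon. For later use, note that $U_T$ is the positive solution of
\begin{equation}\label{eq:quadratic}
\lambda U_T+\frac{2U_T^2}{T}=\log N.
\end{equation}

\section{Lower bound}\label{sec:lower}
We now complete the proof of Theorem~\ref{thm:main}, with explicit rates of convergence.

\begin{theorem}\label{thm:lower}
For all $N\ge2$, $T\ge1$ and $c\in(0,\frac12)$,
\begin{equation}\label{eq:lower1}
V_T(N,c)\ge V(N,c)-\frac N\gamma\exp\Bigl(-\frac{\gamma^2T}{2N}\Bigr).
\end{equation}
If $\gamma^2T\ge2\log(NT)$, then also
\begin{equation}\label{eq:lower2}
V_T(N,c)\ge V(N,c)-\frac{5\log^2(NT)}{\rho^2\gamma^3T}.
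\end{equation}
\end{theorem}

The environment draws labels equal to $1$ with probability $c$, so that predicting $0$ and abstaining are equally good. It lets a few experts predict $1$, but never the current leader. By Lemma~\ref{lem:drift}(b), the potential is a martingale if at most one expert does so in each round.

Formally, fix $X_1\in\R^N$ and $\varepsilon\in(0,1]$. Let $A_1,A_2,\dots$ be i.i.d.\ random subsets of $[N]$ with $\PP(i\in A_t)=\varepsilon$ for all $i$. Let $y_1,y_2,\dots$ be i.i.d.\ Bernoulli variables with mean $c$, independent of these sets. In round $t$, let $J_t$ be the smallest index maximizing $X_{t,i}$, and put $S_t=A_t\setminus\{J_t\}$. The experts in $S_t$ predict $1$, all others predict $0$, and
\[
X_{t+1}=X_t+(2y_t-1)\one_{S_t}.
\]
The resulting random sequence does not depend on the learner's actions.

\begin{lemma}\label{lem:lower}
For every strategy and every $T$, there is a fixed sequence of advice and labels on which
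\[
\max_i\,(X_{1,i}+R_{T,i})\ge\Phi(X_1)-\sum_{t=1}^T\E D(X_t,S_t)-\frac N\gamma\,e^{-\varepsilon\gamma^2T/2}.
\]
\end{lemma}

\begin{proof}
Let $\Lambda$ be the learner's expected total loss given the random sequence, so that $R_{T,i}=\Lambda-L_{T,i}$ on that sequence. Since $X_{t+1,i}-X_{t,i}=y_t-\ell_{t,i}$, we have
\[
\max_i\,(X_{1,i}+R_{T,i})=\Lambda-\sum_{t=1}^Ty_t+\max_iX_{T+1,i}.
\]
The label $y_t$ is independent of $\hy_t$, and the actions $0$, $*$ and $1$ have mean losses $c$, $c$ and $1-c$. Hence $\E\Lambda\ge cT=\E\sum_ty_t$. So on some realization the left side is at least $\E\max_iX_{T+1,i}$. By the definition of the drift,
\[
\E\Phi(X_{T+1})=\Phi(X_1)-\sum_{t=1}^T\E D(X_t,S_t).
\]
It remains to bound $\E[\Phi(X_{T+1})-\max_iX_{T+1,i}]$.

For real $d\ge0$ we have $\E(G_1-d)_+\le\rho^{\lfloor d\rfloor+1}/(1-\rho)\le\rho^{d/2}/\gamma$. Therefore, if $J$ maximizes $x_i$,
\[
\Phi(x)-x_J=\E\Bigl[\max_jZ_j-Z_J\Bigr]\le\sum_{j\ne J}\E(x_j+G_j-x_J)_+\le\frac{\Psi(x)}{\gamma},
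\]
where $\Psi(x)=\sum_{j=1}^N\rho^{(\max_ix_i-x_j)/2}-1$. Coordinate $J_t$ does not move in round $t$, so $\max_iX_{t+1,i}\ge X_{t,J_t}$ and
\[
\Psi(X_{t+1})\le\sum_{j\ne J_t}\rho^{(X_{t,J_t}-X_{t+1,j})/2}.
\]
Given $X_t$, the $j$th term has mean $\rho^{(X_{t,J_t}-X_{t,j})/2}$ multiplied by
\[
1-\varepsilon+\varepsilon\bigl(c\rho^{-1/2}+(1-c)\rho^{1/2}\bigr)=1-\varepsilon+\varepsilon\sqrt{1-\gamma^2}\le e^{-\varepsilon\gamma^2/2}.
\]
Thus $\E\Psi(X_{t+1})\le e^{-\varepsilon\gamma^2/2}\,\E\Psi(X_t)$. Since $\Psi(X_1)\le N$, the lemma follows.
\end{proof}

Take $A_t$ to be a uniformly random singleton, so that $\varepsilon=1/N$. Then $S_t$ is empty or consists of one index other than $J_t$, and $D(X_t,S_t)=0$ by Lemma~\ref{lem:drift}(b). For every $X_1$, every $T$ and every strategy, we thus obtain a sequence with
\begin{equation}\label{eq:lowerX}
\max_i\,(X_{1,i}+R_{T,i})\ge\Phi(X_1)-\frac N\gamma\exp\Bigl(-\frac{\gamma^2T}{2N}\Bigr).
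\end{equation}
With $X_1=0$ this is \eqref{eq:lower1}, and Theorem~\ref{thm:main} is proved.

This environment is slow because it moves one expert at a time. To obtain \eqref{eq:lower2}, we move an $\varepsilon$-fraction of the experts at once and show that the drift is only of order $\varepsilon^2$. The details are in Appendix~\ref{app:proofs}, together with the proof of the following consequence.

\begin{corollary}\label{cor:horizon}
Fix $c\in(0,\frac12)$, let $T=T(N)$, and let $N\to\infty$. Then $V_T(N,c)/V(N,c)\to1$ if and only if $T/\log N\to\infty$. Moreover, $V(N,c)-V_T(N,c)=O(1)$ if and only if $T=\Omega(\log^2N)$.
\end{corollary}

\section{Extensions}\label{sec:ext}
The same potential gives exact answers in several related games, as well as a high-probability bound.

\subsection{Multiclass labels and real-valued experts}
\citet{NZ20} extend \eqref{eq:NZ} to labels and advice in $[K]$, with the zero-one loss and abstention cost $c$. Algorithm~\ref{alg:main} applies to that game without change. In the variant of \citet{vdH20}, written here on the scale $[0,1]$, the labels are binary, the advice $y_{t,i}$ lies in $[0,1]$, and $\ell_{t,i}=|y_{t,i}-y_t|$. Neither variant increases the value.

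\begin{theorem}\label{thm:multi}
In the game with $K\ge2$ labels, and in the game with $[0,1]$-valued experts, the smallest regret bound that can be guaranteed for all $T$ is $V(N,c)$. In the first game it is attained by Algorithm~\ref{alg:main}.
\end{theorem}

The proof is in Appendix~\ref{app:proofs}.

\subsection{Infinite sets of experts}
With countably many experts, the regret bound has to depend on the expert. Call a family of real numbers $(b_i)$ \emph{achievable} if a single strategy guarantees $R_{T,i}\le b_i$ for all $i$, all $T$ and all sequences. Without abstention, \citet{Koolen13} characterized such trade-offs for two experts and a fixed horizon, and \citet{HP05} obtained bounds for countably many experts by giving a perturbed leader nonuniform initial scores. In our game this device yields every achievable family.

\begin{theorem}\label{thm:pareto}
For a finite or countable set of experts, $(b_i)$ is achievable if and only if
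\[
\E\sup_i\,(G_i-b_i)\le\frac{c}{1-2c}.
\]
\end{theorem}

\begin{proof}
The condition says that $\Phi(-b)\le0$. Suppose first that there are finitely many experts. If the condition holds, start from $x_1=-b$ and use the probabilities of Lemma~\ref{lem:balance}. Then \eqref{eq:telescope} gives $R_{T,i}\le\Phi(-b)+b_i\le b_i$. Conversely, if $b$ is achievable, apply \eqref{eq:lowerX} with $X_1=-b$ and let $T\to\infty$ to get $\Phi(-b)\le0$.

For countably many experts, let $\Phi_n$ be the potential of the first $n$ of them. By monotone convergence, $\Phi_n(x)$ increases to $\Phi(x)=\E\sup_i(x_i+G_i)-\mu$. If $b$ is achievable, then so is $(b_1,\dots,b_n)$, because the remaining experts may copy the first. Hence $\Phi(-b)\le0$. Conversely, suppose that $\Phi(-b)\le0$. Then $\Phi(x)$ is finite whenever $x+b$ is bounded, and on this domain \eqref{eq:basic} and Lemma~\ref{lem:drift}(a) pass to the limit. These are the only properties used for Lemma~\ref{lem:balance} and \eqref{eq:telescope}, so the same strategy achieves $b$.
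\end{proof}

\subsection{High-probability bounds}
To prove their high-probability bound, \citet{vdHZC22} use a negative term in the regret to absorb the variance of the learner's randomization. Combining their idea with Theorem~\ref{thm:main} gives the following result for the binary game, proved in Appendix~\ref{app:proofs}.

\begin{corollary}\label{cor:hp}
For every $s\in(0,\frac12-c)$ there is a strategy with the following property. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sum_{t=1}^T\hloss_t-\min_iL_{T,i}\le V(N,c+s)+\frac{\log(1/\delta)}{s}\qquad\text{for all }T.
\]
\end{corollary}

Suppose that $c$ is fixed, $N\to\infty$ and $\log(1/\delta)=o(\log N)$. By Corollary~\ref{cor:main}, the choice $s=\sqrt{\log(1/\delta)/\log N}$ makes the right side $(1+o(1))V(N,c)$.

\section{Concluding remarks and open questions}
We have found the optimal horizon-independent regret of prediction with abstention, together with an optimal learner and an environment that approaches this value. The proofs give slightly more. By \eqref{eq:telescope} and \eqref{eq:lowerX}, $\Phi(x)$ is the value of the game started from any vector $x$ of initial regrets. A closed form exists for every $N$ because an environment with unlimited time loses nothing by moving one expert per round, which reduces the problem to the one-dimensional identity \eqref{eq:stein}. The improvement over exponential weights has a parallel in private selection, where the permute-and-flip mechanism of \citet{MS20} improves on the exponential mechanism.

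Two questions remain open. First, we bound $V_T(N,c)$ from both sides but do not compute it for finite $T$. With a deadline, the environment has a reason to move many experts at once, and the reduction to one dimension no longer applies. Second, our perturbations depend on a fixed cost $c$. We do not know the exact value when the cost changes over time, as it does in Section~3 of \citet{NZ20}.

\begin{thebibliography}{99}

\bibitem[Abernethy et~al.(2008)]{AWY08}
J.~Abernethy, M.~K. Warmuth, and J.~Yellin. When random play is optimal against an adversary. In \emph{COLT}, 2008.

\bibitem[Abernethy et~al.(2014)]{ALST14}
J.~Abernethy, C.~Lee, A.~Sinha, and A.~Tewari. Online linear optimization via smoothing. In \emph{COLT}, 2014.

\bibitem[Bayraktar et~al.(2020)]{BEZ20}
E.~Bayraktar, I.~Ekren, and Y.~Zhang. On the asymptotic optimality of the comb strategy for prediction with expert advice. \emph{Annals of Applied Probability}, 30, 2020.

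\bibitem[Bayraktar et~al.(2026)]{BEK26}
E.~Bayraktar, I.~Ekren, and N.~Kolliopoulos. Prediction with five experts and geometric stopping: A probabilistic construction and analytic verification. arXiv:2609.17986, 2026.

\bibitem[Calder and Drenska(2026)]{CD26}
J.~Calder and N.~Drenska. An explicit solution of the five-expert prediction PDE and the exact optimality set of COMB. arXiv:2609.14892, 2026.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{CBL06}
N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem[Chow(1970)]{Chow70}
C.~K. Chow. On optimum recognition error and reject tradeoff. \emph{IEEE Transactions on Information Theory}, 16:41--46, 1970.

\bibitem[Cover(1966)]{Cover66}
T.~M. Cover. Behavior of sequential predictors of binary sequences. Technical report, Stanford University, 1966.

\bibitem[Gravin et~al.(2016)]{GPS16}
N.~Gravin, Y.~Peres, and B.~Sivan. Towards optimal algorithms for prediction with expert advice. In \emph{SODA}, 2016.

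\bibitem[Hannan(1957)]{Hannan57}
J.~Hannan. Approximation to Bayes risk in repeated play. \emph{Contributions to the Theory of Games}, 3:97--139, 1957.

\bibitem[Harvey et~al.(2023)]{HLPR23}
N.~J.~A. Harvey, C.~Liaw, E.~Perkins, and S.~Randhawa. Optimal anytime regret with two experts. \emph{Mathematical Statistics and Learning}, 6:87--142, 2023.

\bibitem[Hutter and Poland(2005)]{HP05}
M.~Hutter and J.~Poland. Adaptive online prediction by following the perturbed leader. \emph{Journal of Machine Learning Research}, 6:639--660, 2005.

\bibitem[Kalai and Vempala(2005)]{KV05}
A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71:291--307, 2005.

\bibitem[Koolen(2013)]{Koolen13}
W.~M. Koolen. The Pareto regret frontier. In \emph{NeurIPS}, 2013.

\bibitem[Littlestone and Warmuth(1994)]{LW94}
N.~Littlestone and M.~K. Warmuth. The weighted majority algorithm. \emph{Information and Computation}, 108:212--261, 1994.

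\bibitem[McKenna and Sheldon(2020)]{MS20}
R.~McKenna and D.~Sheldon. Permute-and-flip: A new mechanism for differentially private selection. In \emph{NeurIPS}, 2020.

\bibitem[Myerson(1981)]{Myerson81}
R.~B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6:58--73, 1981.

\bibitem[Neu and Zhivotovskiy(2020)]{NZ20}
G.~Neu and N.~Zhivotovskiy. Fast rates for online prediction with abstention. In \emph{COLT}, 2020. arXiv:2001.10623.

\bibitem[van~der Hoeven(2020)]{vdH20}
D.~van~der Hoeven. Exploiting the surrogate gap in online multiclass classification. In \emph{NeurIPS}, 2020. arXiv:2007.12618.

\bibitem[van~der Hoeven et~al.(2022)]{vdHZC22}
D.~van~der Hoeven, N.~Zhivotovskiy, and N.~Cesa-Bianchi. A regret-variance trade-off in online learning. In \emph{NeurIPS}, 2022. arXiv:2206.02656.

\bibitem[Vickrey(1961)]{Vickrey61}
W.~Vickrey. Counterspeculation, auctions, and competitive sealed tenders. \emph{Journal of Finance}, 16:8--37, 1961.

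\bibitem[Vovk(1998)]{Vovk98}
V.~Vovk. A game of prediction with expert advice. \emph{Journal of Computer and System Sciences}, 56:153--173, 1998.

\end{thebibliography}

\appendix
\section{Omitted proofs}\label{app:proofs}
Two of the proofs below use the following description of the increments of $\Phi$. Let $x\in\Z^N$, and let $M$ be the random set of indices that maximize $Z_i=x_i+G_i$. Since the $Z_i$ are integers,
\begin{equation}\label{eq:increments}
\Phi(x+\one_S)-\Phi(x)=\PP(M\cap S\ne\emptyset),\qquad\Phi(x)-\Phi(x-\one_S)=\PP(M\subseteq S).
\end{equation}
Therefore
\begin{equation}\label{eq:driftM}
D(x,S)=(1-c)\,\PP(M\subseteq S)-c\,\PP(M\cap S\ne\emptyset).
\end{equation}

\subsection*{Proof of Corollary~\ref{cor:main}}
Let $\varphi_k(u)=(1-u)^{k-1}$. Since $1-(1-u)^N-u=\sum_{k=2}^Nu\,\varphi_k(u)$, we have
\[
V(N,c)=\sum_{k=2}^N\sigma_k,\qquad\text{where}\quad\sigma_k=\sum_{m\ge1}\rho^m\varphi_k(\rho^m).
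\]
For $k\ge2$, the function $\varphi_k$ is nonnegative and convex on $[0,1]$, vanishes at $1$, and has integral $1/k$.

The intervals $\bigl(\frac{2\rho^{m+1}}{1+\rho},\frac{2\rho^m}{1+\rho}\bigr]$, $m\ge1$, partition $(0,2c]$. The $m$th has midpoint $\rho^m$ and length $2\gamma\rho^m$. Jensen's inequality on each interval gives $2\gamma\sigma_k\le1/k$.

In the other direction, bound $\varphi_k$ by its chord on each interval $[\rho^{m+1},\rho^m]$, $m\ge0$. This gives
\[
\frac1k\le\sum_{m\ge1}\frac{\rho^{m-1}-\rho^{m+1}}{2}\,\varphi_k(\rho^m)=\frac{\gamma}{2c(1-c)}\,\sigma_k.
\]
Summing both estimates over $k$ proves the first claim.

For the second claim, realize $G_i$ as $\lfloor\xi_i/\lambda\rfloor$, where the $\xi_i$ are independent standard exponential variables. Since $\E\max_i\xi_i=H_N$, both $H_N/\lambda-\E\max_iG_i$ and $1/\lambda-\E G_1$ lie in $[0,1]$. Their difference is $(H_N-1)/\lambda-V(N,c)$. \qed

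\subsection*{Proof of Proposition~\ref{prop:horizon}}
For $\eta>0$, let $F(x)=\frac1\eta\log\sum_ie^{\eta x_i}$ and $\beta=(\eta-\lambda)^2/(8\eta)$. We first show that, for all $x$ and $S$,
\begin{equation}\label{eq:Fdrift}
cF(x+\one_S)+(1-c)F(x-\one_S)-F(x)\le\beta.
\end{equation}
Put $r=\sum_{i\in S}e^{\eta x_i}/\sum_ie^{\eta x_i}$, $u_\pm=1+r(e^{\pm\eta}-1)$ and $q=1/(1+e^\eta)$. The left side of \eqref{eq:Fdrift} is $\frac1\eta(c\log u_++(1-c)\log u_-)$. Since $qu_++(1-q)u_-=1$, Jensen's inequality gives
\[
c\log u_++(1-c)\log u_-\le c\log\frac cq+(1-c)\log\frac{1-c}{1-q}.
\]
The right side equals $\psi(-\eta)-\psi(-\lambda)-\psi'(-\lambda)(\lambda-\eta)$ for $\psi(z)=\log(1+e^z)$. It is at most $(\eta-\lambda)^2/8$ because $\psi''\le\frac14$. This proves \eqref{eq:Fdrift}.

In round $t$, let $x_t=-L_{t-1}$ and $a_k=F(x_t)-F(x_t-\one_{S_{t,k}})+\beta\ge0$. Since $F(x+\one)=F(x)+1$, inequality \eqref{eq:Fdrift} with $S=S_{t,k}$ reads $(1-c)a_k-c(1-a_{1-k})\ge0$. If $a_0+a_1\le1$, predict $k$ with the probability $p_k$ defined by \eqref{eq:pk}, and abstain with the remaining probability. By \eqref{eq:alpha}, this is a valid distribution, with expected loss $a_k$ when $y_t=1-k$. If $a_0+a_1>1$, predict $k$ with probability $a_k/(a_0+a_1)\le a_k$. In both cases $\E[\hloss_t]\le F(x_t)-F(x_{t+1})+\beta$. Summing over $t$ and using $F(x)\ge\max_ix_i$ gives
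\[
R_T\le\frac{\log N}{\eta}+\frac{T(\eta-\lambda)^2}{8\eta}.
\]
For $\eta=\sqrt{\lambda^2+8(\log N)/T}$, the right side equals $T(\eta-\lambda)/4=U_T$. \qed

\subsection*{Proof of \eqref{eq:lower2} in Theorem~\ref{thm:lower}}
Let $X_1=0$, so that $X_t\in\Z^N$ for all $t$. Let $A_t$ contain each index independently with probability $\varepsilon$. We claim that
\begin{equation}\label{eq:smalldrift}
\E D(X_t,S_t)\le\frac{\varepsilon^2\gamma}{\rho^2}.
\end{equation}
Condition on $X_t=x$. For a fixed set $S$ not containing $J_t$, let $n=|M\cap S|$. By Lemma~\ref{lem:drift}(b) and \eqref{eq:driftM},
\begin{align*}
D(x,S)&=D(x,S)-\sum_{i\in S}D(x,\{i\})\\
&=(1-c)\,\PP(M\subseteq S,\ |M|\ge2)+c\,\E(n-1)_+\le\E\binom n2.
\end{align*}
Each pair of indices lies in $S_t$ with probability at most $\varepsilon^2$, independently of the perturbations that define $M$. So the conditional mean of $D(x,S_t)$ is at most $\varepsilon^2\,\E\binom{|M|}2$.

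Let $m_0=\max_ix_i$ and $K_m=|\{i:Z_i>m\}|$. For $m\ge m_0$ we have $\PP(Z_i=m)=\frac{1-\rho}{\rho}\PP(Z_i>m)$. Hence
\begin{align*}
\E\binom{|M|}{2}&=\sum_{m\ge m_0}\sum_{i<j}\PP(Z_i=m)\,\PP(Z_j=m)\prod_{l\ne i,j}\PP(Z_l\le m)\\
&=\Bigl(\frac{1-\rho}{\rho}\Bigr)^2\sum_{m\ge m_0}\PP(K_m=2).
\end{align*}
By memorylessness, $(K_m)_{m\ge m_0}$ is a nonincreasing Markov chain that stays in state $2$ with probability $\rho^2$ at each step. Its expected number of visits to that state is at most $1/(1-\rho^2)$. Therefore $\E\binom{|M|}2\le\frac{1-\rho}{\rho^2(1+\rho)}=\gamma/\rho^2$, which proves \eqref{eq:smalldrift}.

Now take $\varepsilon=2\log(NT)/(\gamma^2T)$, which is at most $1$ by assumption. Lemma~\ref{lem:lower} gives
\[
V_T(N,c)\ge V(N,c)-\frac{4\log^2(NT)}{\rho^2\gamma^3T}-\frac{1}{\gamma T}.
\]
The assumption forces $T\ge2$, so $\log(NT)\ge1$ and \eqref{eq:lower2} follows. \qed

\subsection*{Proof of Corollary~\ref{cor:horizon}}
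By Corollary~\ref{cor:main}, $V(N,c)=(\log N)/\lambda+O(1)$. If $T/\log N\to\infty$, then \eqref{eq:lower2} applies for large $N$ and gives
\[
0\le V(N,c)-V_T(N,c)=O\Bigl(1+\frac{\log^2N}{T}\Bigr).
\]
This proves sufficiency in both statements.

Conversely, suppose that $V(N,c)-V_T(N,c)$ is $o(\log N)$, respectively $O(1)$. Since $V_T(N,c)\le U_T\le(\log N)/\lambda$, the quantity $\log N-\lambda U_T$ is also $o(\log N)$, respectively $O(1)$. In particular, $U_T\sim(\log N)/\lambda$. By \eqref{eq:quadratic}, $\log N-\lambda U_T=2U_T^2/T$. Hence $T/\log N\to\infty$, respectively $T=\Omega(\log^2N)$. \qed

\subsection*{Proof of Theorem~\ref{thm:multi}}
The environment of Section~\ref{sec:lower} is available in both games, and predicting a label that it never uses costs $1\ge c$. So the lower bound \eqref{eq:lower1} holds in both.

For real-valued experts, let $x_t=-L_{t-1}$ and use the probabilities of Lemma~\ref{lem:balance} with $v^1=(y_{t,i})_{i\in[N]}$ and $v^0=\one-v^1$. If $y_t=1-k$, the loss vector of the experts is $v^k$. Hence \eqref{eq:telescope} holds unchanged.

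For $K$ labels, fix a round and write $x=x_t$ and $S_k=S_{t,k}$. Define
\[
m_k=\PP(M\subseteq S_k),\qquad\tau_k=\PP(M\cap S_k\ne\emptyset,\ M\not\subseteq S_k),\qquad\tau=1-\sum_km_k.
\]
Here $\tau$ is the probability that $M$ meets at least two groups, so $\tau_k\le\tau$ and $\sum_k\tau_k\ge2\tau$. By Lemma~\ref{lem:drift}(c) and \eqref{eq:driftM}, the algorithm predicts $k$ with probability $p_k=D(x,S_k)/\gamma=m_k-\mu\tau_k$. Thus $\sum_lp_l\le1-(1+2\mu)\tau$. Note also that $(1-c)(1+2\mu)=1+\mu$. If $y_t=k$, it follows that
\[
\E[\hloss_t]=c+(1-c)\sum_lp_l-p_k\le1-(1+\mu)\tau-m_k+\mu\tau_k\le1-m_k-\tau_k.
\]
The last expression is $\PP(M\subseteq[N]\setminus S_k)$, which equals $\Phi(x_t)-\Phi(x_{t+1})$ by \eqref{eq:increments}. Summing over $t$ as in \eqref{eq:telescope} completes the proof. \qed

\subsection*{Proof of Corollary~\ref{cor:hp}}
Let $p_{t,0}$ and $p_{t,1}$ be the prediction probabilities of Algorithm~\ref{alg:main} run with the cost $c'=c+s$. Our strategy predicts $k$ with probability $(p_{t,k}-p_{t,1-k})_+$ and abstains with the remaining probability $\alpha_t$. Let $h_t$ be its expected loss, given the past and the advice and label of round $t$, if an abstention were charged $c'$. Under that charge, our modification changes the expected loss by $(2c'-1)(p_{t,0}\wedge p_{t,1})\le0$. So Theorem~\ref{thm:main} gives, on every sequence,
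\[
\sum_{t=1}^Th_t\le\min_iL_{T,i}+V(N,c').
\]

Let $\ell\in\{0,1\}$ be the loss of a label $k$ that maximizes $p_{t,k}$. The other label is never predicted. With $I_t=\II{\hy_t=*}$ we have $\hloss_t=\ell+I_t(c-\ell)$ and $h_t=\ell+\alpha_t(c'-\ell)$, so
\[
\hloss_t-h_t=(I_t-\alpha_t)(c-\ell)-s\alpha_t.
\]
For $|u|\le1$, the conditional mean of $e^{u(I_t-\alpha_t)}$ is at most $e^{\alpha_t(e^u-1-u)}\le e^{\alpha_tu^2}$. Taking $u=s(c-\ell)$, so that $|u|\le s$, shows that the conditional mean of $e^{s(\hloss_t-h_t)}$ is at most $1$. Hence $\exp\bigl(s\sum_{t\le T}(\hloss_t-h_t)\bigr)$ is a nonnegative supermartingale started at $1$. By Ville's maximal inequality, with probability at least $1-\delta$ it never exceeds $1/\delta$. On this event $\sum_{t\le T}\hloss_t\le\sum_{t\le T}h_t+\log(1/\delta)/s$ for all $T$, which proves the claim. \qed

\end{document}
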